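# An interval method of subexponential cost for nonlinear systems on which the interval Gaussian algorithm is feasible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ map an $n$-dimensional box into $\mathbb R^n$, and let the interval matrix $[A]$ enclose its slopes. The classical convergence and divergence theorems for the interval Newton method assume that the interval Gaussian algorithm is feasible for $[A]$ and that a certain spectral radius is less than one. We give a deterministic method for which the first assumption suffices. It uses only $[A]$ and point values of $f$, converges linearly if the box contains a zero, and ends with the empty set otherwise. One step costs $(n\log_2\Lambda)^{O(\sqrt n)}$ evaluations and real arithmetic operations, where $\Lambda\ge2$ bounds the entries and the reciprocal pivots of the elimination. Suppose in addition that the algorithm stays feasible for each reduced matrix after its radii are multiplied by a fixed factor $1+\eta$. Then the cost falls to $(n\log_2\Lambda)^{O(\log n)}$, where $\Lambda$ also covers these eliminations and the constant depends on $\eta$.

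## Introduction

A verified solver for nonlinear equations, or for the stationary points in global optimization, must shrink the boxes that contain a zero and discard the others. Interval Newton methods serve both purposes. The first outcome is called convergence, and the second, an empty intersection, is called divergence.

For one equation, both are guaranteed once the enclosure of the derivative excludes zero. For a system, the natural counterpart is that the interval Gaussian algorithm is feasible for the enclosure $[A]$ of the Jacobian. This makes the Newton operator well defined, but does not make it contract. Alefeld [1, 2] proved convergence and divergence under the further condition

$$\rho\big(|I-IGA([A])\cdot[A]|\big)<1,$$

where $IGA([A])$ is the enclosure of the inverse given by the elimination. Ibraev [11, Chapter 3] obtained results of this kind, with rates, for the simplified Newton method and several Krawczyk methods, each under a spectral radius condition. Without such a condition the operators may return the box unchanged. The remedies known to us are subdivision and nested bisection, whose cost bounds are exponential in $n$.

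In this work we remove the spectral radius condition without paying an exponential price.

- If the interval Gaussian algorithm is feasible, linear convergence and divergence are achieved at a cost of $L^{O(\sqrt n)}$ per step. Here $L$ is $n$ plus the logarithm of a condition bound that the elimination provides (Theorem 1).
- If the leading blocks of all reduced matrices stay regular when widened by a fixed factor, a step costs $L^{O(\log n)}$, with $L$ now referring to the widened blocks (Theorem 2). When all off-diagonal entries contain zero, it suffices that the elimination is feasible for the widened matrix $[A]$ alone (Corollary 1).

The idea is to carry out block elimination on the nonlinear system. The reduced function is expensive, since each of its values requires solving the eliminated equations. We replace it by cheap *models* whose slopes lie in the same reduced interval matrix, so that the models can be solved recursively. Polynomially many values of the reduced function turn out to be enough. The main difficulty is to construct the models in polynomial time, which we do for a fixed widening factor.

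The closest earlier work concerns fixed points of contractions. Chen, Li and Yannakakis [5] introduced balanced evaluation points for the maximum norm, and [10] extended them to all $\ell_p$ norms. Feodorov and Haslebacher [9] combined balanced points with a block decomposition to obtain subexponential time for the maximum norm; see also [6]. The proof of Theorem 1 follows their scheme. Soleymani and Farina [18] reached quasi-polynomial time by a different recursion on half the dimension. Polynomial time is now known for the Euclidean norm [17], the maximum norm (due to OpenAI, see [8]), and every other fixed $\ell_p$ norm [4, 7, 19].

These results need a contraction in one of those norms. We show by an example that under our assumptions there need not be a preconditioner that makes the Krawczyk map a contraction in any weighted $\ell_p$ norm.

The proof of Theorem 2 borrows three devices from online learning: weighted majority [14], the enumeration of the rounds in which a learner corrects itself [3], and multiplicative corrections [13]. Weighted experts also appear in [8].

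Our results are complexity bounds in exact real arithmetic, and their constants are large. We do not reach polynomial time. We also make no claim for matrices $[A]$ that are merely regular, a case that contains the linear complementarity problem with a P-matrix (see [16]).

Section 1 collects the notations and the facts about elimination. Section 2 describes the model iteration, and Sections 3 and 4 construct two kinds of models. Section 5 contains the recursion, Section 6 the interval method and the theorems, and Section 7 the example.

## 1 Notations and Preliminaries

Interval quantities are written in brackets, with midpoint $m(\cdot)$ and diameter $d(\cdot)$. The vector of ones is $e$. We use the maximum norm and the row sum norm, and assume $n\ge2$. We count evaluations of $f$ and *operations*, meaning arithmetic operations and comparisons of real numbers.

For $[B]=[B_c-\Delta,\,B_c+\Delta]$ we write

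$$[B]_\eta=[B_c-(1+\eta)\Delta,\;B_c+(1+\eta)\Delta],\qquad c_i(v)=(B_cv)_i,\qquad \Delta_i(v)=(\Delta|v|)_i .$$

**Definition 1.** A real function $\varphi$ is *admissible* for row $i$ of $[B]$ if

$$|\varphi(x)-\varphi(y)-c_i(x-y)|\le\Delta_i(x-y)\qquad\text{for all }x,y.$$

A mapping $g$ has *slopes in* $[B]$ if each $g_i$ is admissible for row $i$.

Equivalently, for all $x,y$ there is a $B\in[B]$ with $g(x)-g(y)=B(x-y)$. By the mean value theorem, this holds on a box whenever $[B]$ encloses the Jacobian there. Maxima and minima of admissible functions are admissible.

**Definition 2.** A number $K\ge64$ is a *bound* for $[B]$ if every $B\in[B]$ is nonsingular and satisfies $\|B\|\le K$ and $\|B^{-1}\|\le K$.

**Lemma 1.** *Let $K$ be a bound for $[B]$ and let $v$ be a vector. Then $|c_i(v)|+\Delta_i(v)\le K\|v\|$ for all $i$, and $|c_i(v)|-\Delta_i(v)\ge\|v\|/K$ for at least one $i$.*

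*Proof.* The rows of $B\in[B]$ can be chosen independently. One choice gives $|(Bv)_i|=|c_i(v)|+\Delta_i(v)$ for all $i$. Another gives $|(Bv)_i|=\max\{0,|c_i(v)|-\Delta_i(v)\}$ for all $i$. Now use $\|v\|/K\le\|Bv\|\le K\|v\|$. □

The interval Gaussian algorithm starts with $[a]^1_{ij}=[a]_{ij}$ and computes

$$[a]^{k+1}_{ij}=[a]^k_{ij}-\frac{[a]^k_{ik}}{[a]^k_{kk}}\,[a]^k_{kj},\qquad i,j>k .$$

It is *feasible* if no pivot $[a]^k_{kk}$ contains zero. Any permutations are assumed to have been made in advance. From now on the algorithm is feasible for $[A]$.

**Definition 3.** The *blocks* of $[A]$ are the matrices $[A]^{p,q}=([a]^p_{ij})_{p\le i,j\le q}$ for $1\le p\le q\le n$. The elimination has *margin* $\eta\in(0,1]$ if no widened block $([A]^{p,q})_\eta$ contains a singular matrix.

**Lemma 2.** *a) Every $B\in[A]^{p,q}$ is nonsingular. For $p<l\le q$, the Schur complement obtained by eliminating the indices $p,\dots,l-1$ lies in $[A]^{l,q}$.*

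*b) If $\Lambda\ge2$ bounds all $|[a]^k_{ij}|$ and all $|1/[a]^k_{kk}|$, then $K=(2\Lambda)^{4n}$ is a bound for all blocks.*

*Proof.* By inclusion isotonicity, the entries arising in the elimination of $B$ lie in the corresponding intervals $[a]^k_{ij}$. This gives a). It also factors $B$ into a unit lower triangular, a diagonal and a unit upper triangular matrix. The triangular factors have entries of modulus at most $\Lambda^2$, so their inverses have norm at most $(1+\Lambda^2)^{n-1}$. The inverse of the diagonal factor has norm at most $\Lambda$, and $\|B\|\le n\Lambda$. □

In particular, the margin $\eta$ is verified if the algorithm is feasible for the $n$ matrices $([A]^{p,n})_\eta$. Lemma 2, applied to these matrices, then gives a bound for all widened blocks.

**Lemma 3.** *Let $K$ be a bound for all blocks, and let $g:\mathbb R^m\to\mathbb R^m$ have slopes in a block $[A]^{p,q}$ of order $m$.*

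*a) $g$ has exactly one zero $z$, and $\|x-z\|\le K\|g(x)\|$ for all $x$.*

*b) Let $p<l\le q$. Split $x=(u,y)$ and $g=(g^{I},g^{II})$ so that the first parts carry the indices $p,\dots,l-1$. Then $g^I(\cdot,y)$ has slopes in $[A]^{p,l-1}$ and has a unique zero $h(y)$. The reduced function $G(y)=g^{II}(h(y),y)$ has slopes in $[A]^{l,q}$.*

*Proof.* We use induction on $m$. For $m=1$, the function is continuous and its slopes have one sign and are bounded away from zero, so it has a zero.

Let $m>1$. The statement about the slopes of $g^I(\cdot,y)$ is immediate, so $h(y)$ exists by induction. For any $y,\bar y$ there is a $B\in[A]^{p,q}$ with

$$B\begin{pmatrix}h(y)-h(\bar y)\\ y-\bar y\end{pmatrix}=\begin{pmatrix}0\\ G(y)-G(\bar y)\end{pmatrix}.$$

Thus the Schur complement of $B$ maps $y-\bar y$ to $G(y)-G(\bar y)$, and b) follows from Lemma 2. By induction $G$ has a zero $y^*$, and $(h(y^*),y^*)$ is a zero of $g$.

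For every $m$, uniqueness and the estimate follow from $g(x)=B(x-z)$. □

**Lemma 4.** *Let $f:[x]^0\to\mathbb R^n$ have slopes in $[A]$, and let $P$ be the componentwise projection onto $[x]^0$. Then*

$$\bar f(x)=f(Px)+m([A])(x-Px)$$

*extends $f$ to $\mathbb R^n$ and has slopes in $[A]$.*

*Proof.* We have $Px-Py=\Theta(x-y)$ for a diagonal matrix $\Theta$ with entries in $[0,1]$. Hence, for some $A\in[A]$,

$$\bar f(x)-\bar f(y)=\big(A\Theta+m([A])(I-\Theta)\big)(x-y).$$

Each entry of this matrix is a convex combination of two points of the corresponding interval. □

**Lemma 5.** *Suppose that all off-diagonal entries of $[A]$ contain zero and that the algorithm is feasible for $[A]_\eta$. Then $([A]^{p,q})_\eta\subseteq([A]_\eta)^{p,q}$ for all blocks. In particular, the elimination of $[A]$ has margin $\eta$.*

*Proof.* We first show that $([a][b])_\eta\subseteq[a]_\eta[b]_\eta$ for $[a]=[-a_1,a_2]$ and $[b]=[-b_1,b_2]$ with $a_1,a_2,b_1,b_2\ge0$. By changing signs, it suffices to treat the upper endpoint in the case $a_2b_2\ge a_1b_1$. Then

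$$d([a][b])=a_2b_2+\max\{a_2b_1,a_1b_2\}\le a_2\,d([b])+b_2\,d([a]),$$

and therefore

$$\big(a_2+\tfrac\eta2d([a])\big)\big(b_2+\tfrac\eta2d([b])\big)\ge a_2b_2+\tfrac\eta2\,d([a][b]).$$

During the elimination of $[A]$, the off-diagonal entries keep containing zero. Dividing such an entry by a pivot is the same as dividing it by the endpoint of the pivot nearest to zero. Widening commutes with this real division and with subtraction. The inclusion now follows by induction over the elimination steps. □

## 2 The Model Iteration

In Sections 2 to 4, $[B]$ is a block of order $m$ with bound $K$. For an integer $t\ge1$ we consider the following problem.

**Problem $P(t)$.** Given $g:\mathbb R^m\to\mathbb R^m$ with slopes in $[B]$ and $\|g(0)\|\le K^t$, find $x$ with $\|g(x)\|\le K^{-t}$. Values of $g$ can be requested with any prescribed positive accuracy.

We put $\varepsilon=K^{-t}$ and $\delta=K^{-t-3}$. By Lemma 3, the zero $z$ of $g$ satisfies $\|z\|\le K^{t+1}$. A *model* is a mapping $\hat g$ with slopes in $[B]$ and $\|\hat g(0)\|\le K^{t+3}$ that can be evaluated without access to $g$.

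**Algorithm 1** The Model Iteration

**Input:** $[B]$, $g$, $t$; **Output:** a solution of $P(t)$.

For $s=1,2,\dots$:

1. Build a model $\hat g$ from the results of the earlier rounds.
2. Solve $P(t+3)$ for $\hat g$, obtaining $x^s$ with $\|\hat g(x^s)\|\le\delta$.
3. Compute $\tilde g^s$ with $\|\tilde g^s-g(x^s)\|\le\delta$.
4. If $\|\tilde g^s\|\le\varepsilon/2$, return $x^s$.

A returned point solves $P(t)$, and all evaluation points satisfy

$$\|x^s\|\le K(K^{t+3}+\delta)\le K^{t+5}.\tag{1}$$

We call a round *unsuccessful* if it does not return.

For $m=1$, steps 1 and 2 can be replaced by *bisection* of $[-K^{t+1},K^{t+1}]$. In an unsuccessful round $\tilde g^s$ has the sign of $g(x^s)$, which identifies the half containing $z$. Bisection therefore stops after $O(t\log K)$ rounds, and (1) holds for it as well.

Both of our models are built row by row from admissible functions $\varphi$, each carrying a sign $\sigma$. A function with $\sigma=1$ is a conjectured lower bound for $g_i$, and one with $\sigma=-1$ is a conjectured upper bound. We say that $\varphi$ is *refuted* in round $s$ if $\sigma\varphi(x^s)\ge\sigma\tilde g^s_i$.

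**Lemma 6.** *Let $\nu$ be a finite measure on a family $E=E_1\sqcup E_{-1}$ of functions admissible for row $i$, where $E_\sigma$ consists of those with sign $\sigma$. Assume that $\nu(E_1)>0$ and that $\varphi\mapsto\varphi(x)$ is measurable and bounded for each $x$. Put*

$$\theta(x)=\min\big\{\theta:\ \nu\{\varphi\in E:\varphi(x)\le\theta\}\ge\nu(E_1)\big\}.\tag{2}$$

*a) The function $\theta$ is admissible for row $i$.*

*b) Whatever the value of $\tilde g^s_i$, the set of refuted functions has at least the measure of each of the two sets*

$$\{\varphi\in E_\sigma:\ \sigma\varphi(x^s)>\sigma\theta(x^s)\},\qquad\sigma=\pm1 .$$

*Proof.* Every $\varphi\in E$ satisfies $\varphi(x)\le\varphi(y)+c_i(x-y)+\Delta_i(x-y)$. The quantile (2) inherits this inequality. Exchanging $x$ and $y$ gives a).

For b), take all values at $x^s$. From (2) we have $\nu\{\varphi<\theta\}\le\nu(E_1)\le\nu\{\varphi\le\theta\}$. Hence

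$$\nu\{\varphi\in E_1:\varphi>\theta\}\le\nu\{\varphi\in E_{-1}:\varphi\le\theta\},$$
$$\nu\{\varphi\in E_{-1}:\varphi<\theta\}\le\nu\{\varphi\in E_1:\varphi\ge\theta\}.$$

If $\tilde g_i^s\ge\theta$, the set on the right of the first line is refuted, and it contains the set on the left of the second line. If $\tilde g^s_i<\theta$, the same holds with the two lines exchanged. □

## 3 The Volume Model

The first model needs no margin, but its cost is exponential in $m$. It maintains a set $Z$ of candidates for $z$, initially the cube $\|w\|\le2K^{t+1}$. For row $i$, each $w\in Z$ supplies the two admissible functions

$$\varphi_{i,w,\sigma}(x)=c_i(x-w)-\sigma\big(\Delta_i(x-w)+2\delta\big),\qquad\sigma=\pm1 .$$

We give $E_1$ and $E_{-1}$ the Lebesgue measure of $Z$, and let $\hat g_i$ be the function (2). Since $\|\hat g(0)\|\le2K^{t+2}+2\delta\le K^{t+3}$, this is a model. After each round we remove from $Z$ every $w$ for which one of its $2m$ functions is refuted.

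**Lemma 7.** *With the volume model, Algorithm 1 stops after $O(m^2t\log K)$ rounds. In round $s$, the value $\hat g(x)$ can be computed with accuracy $\xi\in(0,1)$ in*

$$(2ms)^{O(m)}\log\big((\|x\|+K^{t+3})/\xi\big)$$

*operations.*

*Proof.* If $\|w-z\|<\delta/K$, then by Lemma 1

$$\sigma\varphi_{i,w,\sigma}(x^s)<\sigma c_i(x^s-z)-\Delta_i(x^s-z)-\delta\le\sigma g_i(x^s)-\delta\le\sigma\tilde g^s_i .$$

So this small cube always stays in $Z$.

Consider an unsuccessful round, and let $V$ be the volume removed in it. By Lemma 6, each of the $2m$ sets

$$Z_{i,\sigma}=\{w\in Z:\ \sigma\varphi_{i,w,\sigma}(x^s)>\sigma\hat g_i(x^s)\}$$

has volume at most $V$.

Let $w\in Z$ lie in none of these sets. Since $\|\hat g(x^s)\|\le\delta$, we have $|c_i(x^s-w)|-\Delta_i(x^s-w)\le3\delta$ for all $i$. Lemma 1 gives $\|x^s-w\|\le3K\delta$. If $w$ were not removed, then for all $i$ and $\sigma$

$$\sigma\tilde g^s_i>\sigma\varphi_{i,w,\sigma}(x^s)\ge-3K^2\delta-2\delta>-\varepsilon/2,$$

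and the round would have returned. Hence $w$ is removed.

It follows that $\operatorname{vol}Z\le(2m+1)V$. The volumes of the initial cube and the small cube have the ratio $(2K^{2t+5})^m$. So there are at most $(2m+1)\,m\ln(2K^{2t+5})$ unsuccessful rounds.

We compute $\hat g_i(x)$ by bisection on $\theta$, starting from $|\hat g_i(x)|\le K\|x\|+K^{t+3}$. Each test of the inequality in (2) needs the volumes of $Z$ and of two subsets of $Z$. The coordinate hyperplanes through $x,x^1,\dots,x^{s-1}$ cut the initial cube into at most $(s+1)^m$ boxes. On each box all absolute values that occur are affine in $w$, as in the theorem of Oettli and Prager [15]. There each of the three sets is a polytope given by at most $2ms+1$ inequalities. Recursion over the facets [12] finds its volume in $(2ms)^{O(m)}$ operations. □

## 4 The Weighted Model

In this section $0<\eta\le1$, and $K\ge64/\eta$ is a bound for $[B]_\eta$. We replace the continuum of candidates by a family of functions whose size is polynomial for fixed $\eta$. Put

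$$\kappa=\frac\eta{192},\qquad D=\Big\lceil\frac{64}{\kappa\eta}\ln\frac1\kappa\Big\rceil,\qquad J=\lceil(2t+10)\log_2K\rceil,\qquad T=C\,(mJD)^2,$$

where $C$ is a sufficiently large absolute integer constant. Thus $D=O(\eta^{-2}\log(2/\eta))$, independently of $m$. The *scales* are the numbers $r=2^j\varepsilon/(4K^2)$ with $0\le j<J$.

Fix a row $i$. On $\Omega=\{1,\dots,m\}\times\mathbb R$, let $|\cdot|$ be the measure that equals $\Delta_{ij}$ times Lebesgue measure on the $j$-th line. Define

$$S(a,x)=\{(j,\xi):\ \min(a_j,x_j)\le\xi<\max(a_j,x_j)\}.$$

Then $|S(a,x)|=\Delta_i(x-a)$. Since $S(x,y)$ is the symmetric difference of $S(a,x)$ and $S(a,y)$, we have

$$\Delta_i(x-y)=|S(a,x)|+|S(a,y)|-2\,|S(a,x)\cap S(a,y)|.\tag{3}$$

**Definition 4.** A *rule* for row $i$ consists of

- a sign $\sigma$ and a starting round $s_0\le T$;
- an offset $b=j\eta r/16$, where $r$ is a scale and $j$ is an integer with $1\le j\le32/\eta$;
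- at most $D$ rounds among $s_0+1,\dots,T$, each marked *up* or *down*.

The rule is *active* in the unmarked rounds after $s_0$.

After round $s_0$, a rule has the anchor $a=x^{s_0}$ and a step function $\pi:\Omega\to[0,1-\kappa]$, initially zero. After a marked round $s$, this function is changed on $S(a,x^s)$ as follows:

$$\text{up:}\quad\pi\leftarrow\min\{1-\kappa,\ \pi+\kappa(\pi+\kappa)\},\qquad\qquad\text{down:}\quad\pi\leftarrow(1-\kappa)\pi .$$

An active rule supplies the function

$$\varphi(x)=c_i(x-a)+\sigma\Big(b+\int_{S(a,x)}(2\pi-1)\Big)\tag{4}$$

with sign $\sigma$. This function is admissible, because $|2\pi-1|\le1$ and the domains of integration for $x$ and $y$ differ by $S(x,y)$.

Each row has $N\le2T\,(32J/\eta)\,(2T+1)^D=T^{O(D)}$ rules, and every rule starts with weight one. Let $\theta_i$ be the function (2) for the active rules, measured by their weights. If the active rules of sign $1$ have total weight zero, put $\theta_i=-\infty$.

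The value $\hat g_i(x)$ is the projection of $\theta_i(x)$ onto the interval

$$c_i(x)+[-1,1]\cdot\big(\Delta_i(x)+K^t\big).\tag{5}$$

Both endpoints are admissible functions, so $\hat g$ is a model. The interval (5) contains $g_i(x)$.

After round $s$ we change the weights of the active rules. A refuted rule gets weight zero. The weight of a rule is doubled if

$$\sigma\theta_i(x^s)<\sigma\varphi(x^s)<\sigma\tilde g^s_i .\tag{6}$$

All other weights stay as they are.

**Lemma 8.** *With the weighted model, Algorithm 1 stops within $T$ rounds. Evaluating or updating the model takes $T^{O(D)}$ operations.*

*Proof.* Each $\pi$ has at most $D+1$ jumps on each line, and (2) is found by sorting. This gives the operation count.

The rules of row $i$ that satisfy (6) in a given round all have the same sign. By Lemma 6, their weight is at most the weight of the refuted rules. If $\theta_i=-\infty$, their weight is zero. Hence the total weight of a row never exceeds $N$.

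Suppose that the first $T$ rounds are all unsuccessful. We divide them into classes and bound the size of each class.

*The classes.* Let $v=x^s-z$. We have $\|g(x^s)\|\ge\varepsilon/4$, so $\|v\|\ge\varepsilon/(4K)$. By (1), $\|v\|\le K^{t+6}$. Lemma 1 for $[B]_\eta$ therefore gives a row $i$, a sign $\sigma$ and a scale $r$ with

$$r\le\sigma c_i(v)<2r,\qquad\sigma c_i(v)\ge(1+\eta)\Delta_i(v).$$

We assign round $s$ to one such triple $(i,\sigma,r)$. There are at most $2mJ$ classes.

Fix a nonempty class, and put

$$\tau=\eta r/16,\qquad\gamma(x)=\sigma c_i(x-z)-\Delta_i(x-z).$$

Then $\tau\ge\delta$, because $K\ge64/\eta$. Also $\sigma g_i(x)\ge\gamma(x)$ for all $x$. The rounds of the class satisfy

$$\gamma(x^s)\ge\frac{\eta r}{1+\eta}\ge8\tau,\qquad\Delta_i(x^s-z)<2r.\tag{7}$$

*A rule for the class.* Let $s_0$ be the first round of the class, and put $a=x^{s_0}$ and $S^*=S(a,z)$. Let $b$ be the multiple of $\tau$ with

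$$\gamma(a)-5\tau<b\le\gamma(a)-4\tau .$$

Since $8\tau\le\gamma(a)<2r$, this offset is allowed. By (3) and (4),

$$\sigma\varphi(x)=\gamma(x)+b-\gamma(a)+2R(x),\qquad\text{where}\quad R(x)=\int_{S(a,x)}\pi-|S(a,x)\cap S^*|.\tag{8}$$

We choose the marks in hindsight, going through $s=s_0+1,\dots,T$ with the current $\pi$. Round $s$ is marked *down* if $R(x^s)>\tau$. It is marked *up* if it belongs to the class and $R(x^s)<-\tau$.

To count the marks, let $\psi(q)=q-1-\ln q$, which has its minimum $0$ at $q=1$, and put

$$\Psi=\int_{\Omega\setminus S^*}\pi+\int_{S^*}\psi(\pi+\kappa)\ \ge\ 0 .$$

By (7), $|S^*|<2r$. So initially $\Psi\le2r\ln(1/\kappa)$. Write $S=S(a,x^s)$.

In an *up* round, $q=\pi+\kappa$ is replaced on $S$ by $\min\{1,(1+\kappa)q\}$. The truncation at $1$ can only lower $\Psi$. Moreover $|S|<4r$ by (7). Using $\ln(1+\kappa)\ge\kappa-\kappa^2$, we find that the change of $\Psi$ is at most

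$$\kappa\int_S(\pi+\kappa)-\ln(1+\kappa)\,|S\cap S^*|\le\kappa R(x^s)+\kappa^2\big(|S|+|S^*|\big)\le-\kappa\tau+6\kappa^2r .$$

In a *down* round, the new value of $q$ is at least $(1-\kappa)q$. Using $-\ln(1-\kappa)\le\kappa+\kappa^2$, we find that the change of $\Psi$ is at most

$$-\kappa\int_S\pi-\ln(1-\kappa)\,|S\cap S^*|\le-\kappa R(x^s)+\kappa^2|S^*|\le-\kappa\tau+2\kappa^2r .$$

This second estimate does not involve $|S|$, so it also covers points $x^s$ far from $z$.

Since $6\kappa r=\tau/2$, every mark lowers $\Psi$ by at least $\kappa\tau/2$. The number of marks is therefore at most $4r\ln(1/\kappa)/(\kappa\tau)\le D$. Thus we have described one of the rules kept by the algorithm.

*The weight of this rule.* In every active round $R(x^s)\le\tau$, and (8) gives

$$\sigma\varphi(x^s)\le\gamma(x^s)-2\tau<\sigma g_i(x^s)-\delta\le\sigma\tilde g^s_i .$$

So the rule is never refuted.

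In an active round of the class we also have $R(x^s)\ge-\tau$. Then (7) and (8) give

$$\sigma\varphi(x^s)>\gamma(x^s)-7\tau\ge\tau\ge\delta .$$

Moreover, $\sigma\hat g_i(x^s)\le\delta<\sigma g_i(x^s)$. Since $\hat g_i(x^s)$ is the projection of $\theta_i(x^s)$ onto an interval containing $g_i(x^s)$, it follows that $\sigma\theta_i(x^s)\le\sigma\hat g_i(x^s)\le\delta$. Hence (6) holds, and the weight is doubled.

The weight cannot exceed $N$, so the class has at most $1+D+\log_2N$ rounds. Summing over the classes gives

$$T\le2mJ(1+D+\log_2N)=O(mJD\log T),$$

with an absolute implied constant. This is false for $T=C(mJD)^2$ if $C$ is large enough. □

## 5 The Recursive Solver

From now on $K$ is a bound for all blocks of $[A]$. We combine Algorithm 1 with the reduction of Lemma 3.

**Algorithm 2** solve

**Input:** a block $[A]^{p,q}$ of order $m$, and $g$, $t$ as in $P(t)$; **Output:** a solution of $P(t)$.

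1. If $m=1$, use bisection and return its result.
2. Choose $l$ with $p<l\le q$, and let $G$ be the reduced function.
3. Solve $P(t+3)$ for $G$ by Algorithm 1 or by bisection, as follows.
   - Solve each model by calling $\mathrm{solve}([A]^{l,q},\hat g,t+6)$.
   - To evaluate $G(y)$, compute $u=\mathrm{solve}([A]^{p,l-1},g^I(\cdot,y),t+10)$, and then evaluate $g^{II}(u,y)$ with accuracy $K^{-t-8}$.
4. Return the pair $(u,y)$ of the last evaluation.

We consider two strategies for steps 2 and 3. Let $n_0=\lceil\sqrt n\rceil$.

**Strategy A.** If $m\le n_0$, take $l=q$ and use bisection. Otherwise let $[A]^{l,q}$ have order $n_0$ and use the volume model.

**Strategy B.** Let $[A]^{l,q}$ have order $\lfloor m/2\rfloor$ and use the weighted model. This requires $K\ge64/\eta$ to be a bound for all widened blocks.

**Lemma 9.** *Algorithm 2 is correct with either strategy. If it is started with $t=1$, all its calls have $t\le10n$, all evaluation points have norm at most $K^{O(n)}$, and no accuracy finer than $K^{-O(n)}$ is requested.*

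*Proof.* We use induction on $m$. By Lemma 3, $\|h(0)\|\le K^{t+1}$. Hence $\|G(0)\|\le K^t+K^{t+2}\le K^{t+3}$, and $G$ is a valid input for $P(t+3)$.

Step 3 requests values of $G$ with accuracy $K^{-t-6}$, at points with $\|y\|\le K^{t+8}$ by (1). For such $y$,

$$\|g^I(0,y)\|\le K^t+K^{t+9}\le K^{t+10},$$

so the inner call is valid. Its result satisfies $\|u-h(y)\|\le K^{-t-9}$. Therefore

$$\|g(u,y)-(0,G(y))\|\le K^{-t-8}.$$

The value supplied for $G(y)$ thus has error at most $2K^{-t-8}\le K^{-t-6}$. The returned pair satisfies $\|g(u,y)\|\le K^{-t-3}+K^{-t-8}\le K^{-t}$.

Every recursive call lowers the order and raises $t$ by at most $10$. This gives the remaining claims. □

**Lemma 10.** *Consider the call $\mathrm{solve}([A],g,1)$.*

*a) With Strategy A it needs $L^{O(\sqrt n)}$ evaluations of $g$ and operations, where $L=n+\log_2K$.*

*b) With Strategy B it needs $L^{O(\log n)}$ evaluations of $g$ and $L^{O(\log n+D)}$ operations, where $L=n+\log_2K+1/\eta$.*

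*Proof.* By Lemmas 7, 8 and 9, the number of rounds in any call is at most some $M=L^{O(1)}$.

a) A call of order $m\le n_0$ is a nested bisection and needs $L^{O(n_0)}$ evaluations and operations. By Lemmas 7 and 9, one value of a volume model costs $L^{O(n_0)}$ operations. Hence solving a model costs $L^{O(n_0)}$. For $m>n_0$, the total cost $W(m)$ of a call of order $m$ satisfies

$$W(m)\le M\big(W(m-n_0)+L^{O(n_0)}\big).$$

Thus $W(n)=L^{O(n/n_0+n_0)}=L^{O(\sqrt n)}$.

b) Consider the calls of order at most $m$. Let $Q(m)$ be the largest number of evaluations of the call's own input function. Let $W(m)$ be the largest number of other operations. By Lemma 8, evaluating or updating a model costs at most some $H=L^{O(D)}$. With $m'=\lceil m/2\rceil$ we obtain

$$Q(m)\le M\big(Q(m')+1\big),\qquad W(m)\le M\big(2W(m')+H\,(Q(m')+1)\big).$$

Here we use that a model is evaluated without reference to $g$ or to the models of the enclosing calls. The factor $H$ therefore does not accumulate along the recursion. The depth is $\lceil\log_2n\rceil$, and $Q(1)$ and $W(1)$ are $L^{O(1)}$. The claim follows. □

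## 6 Convergence and Divergence of the New Interval Method

**Algorithm 3** The New Interval Method

**Input:** $[x]^0$, $f$, $[A]$, $K$, and $\beta_0>0$ with $\beta_0\ge\|f(m([x]^0))\|$; **Output:** nested boxes $[x]^1\supseteq[x]^2\supseteq\dots$, or the empty set.

Set $x^0=m([x]^0)$. For $k=0,1,\dots$:

1. Put $g(v)=\bar f(x^k+\beta_kv)/\beta_k$, with $\bar f$ from Lemma 4, and compute $v=\mathrm{solve}([A],g,1)$.
2. Put $x^{k+1}=x^k+\beta_kv$ and $\beta_{k+1}=\beta_k/2$.
3. Put $[x]^{k+1}=[x]^k\cap\big(x^{k+1}+K\beta_{k+1}[-e,e]\big)$. Stop if this box is empty.

**Theorem 1.** *Suppose that $f:[x]^0\to\mathbb R^n$ has slopes in $[A]$ and that the interval Gaussian algorithm is feasible for $[A]$. Let $K$ be a bound for all blocks, for instance the one from Lemma 2. Then Algorithm 3 with Strategy A has the following properties.*

*a) If $f$ has a zero $x^*$ in $[x]^0$, then $x^*\in[x]^k$ and $d([x]^k)\le2^{1-k}K\beta_0\,e$ for all $k\ge1$.*

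*b) If $f$ has no zero in $[x]^0$, let $\mu=\min_{x\in[x]^0}\|f(x)\|$. The method stops with the empty set no later than at the first $k\ge1$ with $2^k>2K^2\beta_0/\mu$.*

*c) Each step needs $(n+\log_2K)^{O(\sqrt n)}$ evaluations of $f$ and operations. All evaluation points lie in $[x]^0$, and in step $k$ an absolute accuracy of $\beta_kK^{-O(n)}$ is sufficient.*

*Proof.* By Lemma 4, $\bar f$ has slopes in $[A]$, and so has each $g$. If $\|\bar f(x^k)\|\le\beta_k$, then $\|g(0)\|\le1$, and Lemma 9 gives $\|\bar f(x^{k+1})\|\le\beta_k/K\le\beta_{k+1}$. Hence $\|\bar f(x^k)\|\le\beta_k=2^{-k}\beta_0$ for all $k$.

A zero $x^*$ of $f$ is a zero of $\bar f$. By Lemma 3, $\|x^k-x^*\|\le K\beta_k$, which proves a).

For $k\ge1$, every $x\in[x]^k$ satisfies

$$\|f(x)\|\le\|\bar f(x^k)\|+K\|x-x^k\|\le2K^2\beta_k .$$

This is impossible once $2K^2\beta_k<\mu$, which proves b).

One value of $g$ needs one value of $f$ in $[x]^0$ and $O(n^2)$ operations. So c) follows from Lemmas 9 and 10. □

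The method also verifies existence. The box $x^k+K\beta_k[-e,e]$ contains the zero of $\bar f$. If it lies in $[x]^0$, then $f$ has exactly one zero in $[x]^0$.

**Theorem 2.** *In addition to the assumptions of Theorem 1, suppose that the elimination has margin $\eta\in(0,1]$. Let $K\ge64/\eta$ be a bound for all widened blocks, and put $L=n+\log_2K+1/\eta$. Then Algorithm 3 with Strategy B satisfies a) and b) of Theorem 1. Each step needs*

$$L^{O(\log n)}\ \text{evaluations of }f\qquad\text{and}\qquad L^{O(\log n+\eta^{-2}\log(2/\eta))}\ \text{operations},$$

*with absolute implied constants.*

*Proof.* The proof of a) and b) uses only Lemma 9, which covers both strategies. The cost is given by Lemma 10 b). □

**Corollary 1.** *Suppose that $f$ has slopes in $[A]$, that all off-diagonal entries of $[A]$ contain zero, and that the interval Gaussian algorithm is feasible for $[A]_\eta$ with $0<\eta\le1$. Then Theorem 2 applies with $K=\max\{(2\Lambda)^{4n},64/\eta\}$, where $\Lambda$ is taken from the elimination of $[A]_\eta$.*

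*Proof.* Combine Lemmas 2 and 5. □

The condition on the off-diagonal entries holds automatically for complementarity problems $f(x)=\min\{x,F(x)\}=0$. There one may take for $[A]$ the interval hull of the identity matrix and an enclosure of the slopes of $F$.

## 7 An Example

The following matrix satisfies the assumptions of both theorems, although the classical operators stall on it. With $[a]=[-\tfrac12,\tfrac12]$ and $[c]=[0,4]$, let

$$[A]=\begin{pmatrix}1&0&[a]&0&0\\0&1&0&[a]&0\\ [a]&0&1&0&[c]\\0&[a]&0&1&[c]\\0&0&-[c]&-[c]&1\end{pmatrix}.$$

Take $\eta=1/40$. The elimination of $[A]_\eta$ creates no fill, and its first two pivots are $1$. The next two are at least $1-0.5125^2>0.73$. The last is at least $1-2\cdot0.05\cdot4.05/0.73>0.44$. So Corollary 1 applies.

Let $b=(-1,1,0,0,0)^T$. Each of the four vectors

$$v^{1,2}=(1,\,1,\,\mp4,\,\pm\tfrac12,\,\pm1)^T,\qquad v^{3,4}=(-1,\,-1,\,\pm\tfrac12,\,\mp4,\,\pm1)^T$$

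satisfies $b\in[A]v$, as one checks row by row. Each is therefore the zero of a mapping $f(x)=Ax-b$ with $A\in[A]$.

*The classical operators stall.* The interval hull of the four vectors is

$$[x]^0=[-1,1]^2\times[-4,4]^2\times[-1,1],$$

with midpoint $0$. Consider any interval operator that uses only $[x]^0$, $[A]$ and $f(0)=-b$, and that never loses a zero. Its result must contain all four vectors, and hence all of $[x]^0$. This covers the Newton and Krawczyk operators of [11] with midpoint expansion and the enclosure $[A]$. Such an operator also fails to discard zero-free boxes, since another $A\in[A]$ places the zero at $(-1,1,-8,\tfrac12,2)^T$, outside $[x]^0$.

*No preconditioner gives an $\ell_p$ contraction.* Suppose that for some matrix $Y$ and some norm $\|\cdot\|_*$, the map $x\mapsto x-Yf(x)$ is a contraction for every $f$ with slopes in $[A]$. With $w=Yb$ we then have

$$\|v^k-w\|_*<\|v^k\|_*,\qquad k=1,\dots,4.\tag{9}$$

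This is impossible in each of the following cases.

- *A weighted $\ell_p$ norm with $1\le p<\infty$.* In each coordinate the four entries form two pairs of opposite numbers. Summing the $p$-th powers in (9) contradicts $|\alpha-\beta|^p+|\alpha+\beta|^p\ge2|\alpha|^p$.
- *A weighted maximum norm.* By (9), $w_j$ has the sign of $v^k_j$ in every coordinate $j$ where $v^k$ attains its norm. This excludes $j\ge3$. So all four vectors attain their norm in a common coordinate $j\le2$, and there too both signs occur.
- *Any norm given by an inner product.* The four vectors sum to zero, so $\sum_k\|v^k-w\|_*^2\ge\sum_k\|v^k\|_*^2$, contrary to (9).

Appending an identity block gives the same example in every dimension $n\ge5$.

## Literature

[1] Alefeld, G., On the convergence of some interval-arithmetic modifications of Newton's method, SIAM J. Numer. Anal. 21 (2), 1984.

[2] Alefeld, G., Über das Divergenzverhalten des Intervall-Newton-Verfahrens, Computing 46, 289–294, 1991.

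[3] Ben-David, S., Pál, D., Shalev-Shwartz, S., Agnostic online learning, Proc. COLT, 2009.

[4] Chen, F., Daskalakis, C., Computing fixed points of $\ell_1$-contractions in polynomial time, arXiv:2612.23939, 2026.

[5] Chen, X., Li, Y., Yannakakis, M., Computing a fixed point of contraction maps in polynomial queries, Proc. STOC, 2024; arXiv:2403.19911.

[6] Chen, X., Li, Y., Yannakakis, M., A decomposition theorem and a simple algorithm for contraction fixed points, arXiv:2611.01302, 2026.

[7] Daskalakis, C., Farina, G., Zhang, B. H., Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.

[8] Fearnley, J., How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time, arXiv:2612.02217, 2026.

[9] Feodorov, A., Haslebacher, S., Faster approximate fixed points of $\ell_\infty$-contractions, arXiv:2604.01006, 2026.

[10] Haslebacher, S., Lill, J., Schnider, P., Weber, S., Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089, 2025.

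[11] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Universität Wuppertal, 2001.

[12] Lasserre, J. B., An analytical expression and an algorithm for the volume of a convex polyhedron in $\mathbb R^n$, J. Optim. Theory Appl. 39, 363–377, 1983.

[13] Littlestone, N., Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2, 285–318, 1988.

[14] Littlestone, N., Warmuth, M. K., The weighted majority algorithm, Information and Computation 108, 212–261, 1994.

[15] Oettli, W., Prager, W., Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, Numer. Math. 6, 405–409, 1964.

[16] Rohn, J., Systems of linear interval equations, Linear Algebra Appl. 126, 39–78, 1989.

[17] Sikorski, K., Tsay, C. W., Woźniakowski, H., An ellipsoid algorithm for the computation of fixed points, J. Complexity 9, 181–200, 1993.

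[18] Soleymani, A., Farina, G., A quasipolynomial algorithm for $\ell_\infty$ contractions, arXiv:2610.30122, 2026.

[19] Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, arXiv:2612.20066, 2026.
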